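# Bias, Mixing and Phase Transitions of Two-Point Barker Dynamics on Gaussian-Times-Product Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Unadjusted Barker dynamics is used as a robust substitute for Langevin dynamics, but little is known about which irregularities of a high-dimensional target it tolerates. We study increments $\pm\sigma$ and targets proportional to $\exp\{-\sum_jV_j(\theta_j)-\theta^\top K\theta/2\}$. For every step-size, we obtain the invariant distribution in closed form in terms of an Ising model with couplings $\sigma^2K/4$.

Suppose that $K\succeq0$ and that the $V_j$ are $\alpha$-strongly convex, with no bound on their smoothness or growth. Then the Wasserstein bias is at most $\sigma\sqrt d\,(4+6\sqrt{\|K\|/\alpha})$. The spectral gap is at least of order $\sigma^2\alpha$ in every dimension, provided that $\sigma^2\alpha\le1/2$ and that $\sigma^2\|K\|_\infty$ and $\sigma^2\|K\|\log(1/(\sigma^2\alpha))$ are below a universal constant. The last two conditions are necessary in the worst case, up to constants. For Gaussian targets, the Ising model has a worst-case phase transition at $\sigma^2\|K\|=4$, which is the Langevin stability limit with a diagonal part of the precision removed.

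These results concern exact gradients. They transfer exactly, up to tempering, to the extreme stochastic gradient scheme with independent logistic noise. A corrected scheme tracks the exact chain over finite horizons under small Gaussian noise of known covariance.

## 1 INTRODUCTION

Unadjusted samplers, such as the unadjusted Langevin algorithm (ULA) and its stochastic gradient version (Welling and Teh, 2011), trade exactness for cheap iterations. Their step-size is dictated by the stiffest part of the target. One narrow coordinate can make ULA diverge, and light tails can make it transient at every step-size (Roberts and Tweedie, 1996).

The Barker proposal (Livingstone and Zanella, 2022) uses the gradient only to choose the signs of the increments. Mauri and Zanella (2024) ran it without a Metropolis step and with minibatch gradients, obtaining stochastic gradient Barker dynamics (SGBD). In their experiments SGBD tolerates skewness, unequal scales and large step-sizes. Their theory concerns a single sign flip, and they ask how the invariant distribution depends on the step-size.

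Iguchi et al. (2024) prove ergodicity and small-step accuracy of the unadjusted scheme under regularity and growth conditions. Mensch et al. (2026) study a related lattice sampler, and Vu et al. (2026) study coordinate-free Barker proposals. To our knowledge, there is no bound on the bias or the spectral gap of unadjusted Barker dynamics for dependent targets that is uniform in the stiffness of the coordinates. Such uniformity is what a claim of robustness requires.

We prove bounds of this kind for increments $\pm\sigma$ and strongly log-concave targets that are a Gaussian factor times a product of one-dimensional factors. The one-dimensional factors can be arbitrarily stiff at no cost. Dependence between coordinates, in contrast, restricts the step-size, and in the worst case it does so more severely than for ULA. Proximal Langevin methods (Durmus et al., 2019) and Gibbs samplers (Ascolani et al., 2024) also handle non-smooth separable terms, but they need proximal maps or conditional draws. Barker dynamics sees only the total gradient.

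Section 2 defines the algorithm and the targets. Section 3 gives the invariant distribution, bounds its bias and the spectral gap, and treats stochastic gradients. Section 4 gives three Gaussian examples which show that our step-size restrictions are needed. Section 5 lists open questions. All proofs are in the supplement.

## 2 BACKGROUND

Let $\pi(\theta)\propto e^{-U(\theta)}$ on $\mathbb R^d$. For a symmetric matrix, $\|K\|$ is the operator norm and $\|K\|_\infty=\max_j\sum_i|K_{ij}|\ge\|K\|$. We write $W_2$ for the quadratic Wasserstein distance and $\mathbf 1$ for the vector of ones.

**Condition 1 (Gaussian-times-product target).** For a symmetric matrix $K$,
$$U(\theta)=\sum_{j=1}^dV_j(\theta_j)+\tfrac12\theta^\top K\theta .$$
Each $V_j:\mathbb R\to\mathbb R$ is differentiable or convex, and $v_j$ denotes its derivative or a fixed choice of subgradient.

We write $u_j(\theta)=v_j(\theta_j)+(K\theta)_j$ for the partial derivatives of $U$.

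**Condition 2 (Convexity).** $K\succeq0$, and there is $\alpha>0$ such that $v_j(y)-v_j(x)\ge\alpha(y-x)$ for all $j$ and all $y>x$.

No upper bound is placed on $v_j$ or on its increments. The conditions cover linear regression with an elastic net prior, or with a lasso prior and a design of full column rank. They cover latent Gaussian models with one log-concave likelihood factor per coordinate, such as Gaussian process classification and Poisson random effects. They also cover the skew-normal targets of Mauri and Zanella (2024), uniformly in the skewness. Diagonal terms can be moved between $K$ and the $V_j$, and our bounds hold for any admissible splitting.

### 2.1 Two-point Barker dynamics

> **Algorithm 1: Two-point Barker dynamics**
>
> **Input:** $\theta^{(0)}\in\mathbb R^d$, $\sigma>0$. For $t=1,2,\dots$:
> 1. Independently for each $j$, set $s_j=1$ with probability $\{1+\exp(\sigma u_j(\theta^{(t-1)}))\}^{-1}$, and $s_j=-1$ otherwise.
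> 2. Set $\theta^{(t)}=\theta^{(t-1)}+\sigma s$.

Increments $\pm\sigma$ are the optimal choice in the scaling analysis of Vogrinc et al. (2023). Mauri and Zanella (2024) add a Gaussian jitter of standard deviation $0.1\sigma$, which our results do not cover. The comparable ULA step is $\theta\mapsto\theta-\sigma^2u(\theta)/2+N(0,\sigma^2I)$.

The chain is irreducible, with period two, on the lattice
$$\Gamma=\Gamma_0\cup\Gamma_1,\qquad \Gamma_0=\theta^{(0)}+2\sigma\mathbb Z^d,\qquad\Gamma_1=\Gamma_0+\sigma\mathbf 1 .$$
The midpoints of its moves form the set $M=\theta^{(0)}+\sigma(\mathbb Z+\frac12)^d$. We write $\pi_\sigma$ for the invariant distribution on $\Gamma$. The spectral gap is
$$\gamma_\sigma=\inf_f\frac{\mathbb E[(f(X_1)-f(X_0))^2]}{2\operatorname{Var}_{\pi_\sigma}(f)},$$
where $(X_0,X_1)$ is a stationary move. For a reversible chain, ergodic averages of $f$ have asymptotic variance at most $2\operatorname{Var}_{\pi_\sigma}(f)/\gamma_\sigma$.

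## 3 ROBUSTNESS OF BARKER DYNAMICS

### 3.1 The invariant distribution

Let $\bar V_j$ be any Borel function satisfying the midpoint rule
$$\bar V_j(z+\sigma/2)-\bar V_j(z-\sigma/2)=\sigma v_j(z),\qquad z\in\mathbb R, \tag{1}$$
and put $\bar U(m)=\sum_j\bar V_j(m_j)+\frac12m^\top Km$. On $M$, this determines $\bar U$ up to a constant. If $V_j$ is quadratic we take $\bar V_j=V_j$.

**Theorem 1 (Invariant distribution).** *Assume Condition 1 and let $\sigma>0$.*

*(i) Suppose that $\sum_{m\in M}e^{-\bar U(m)}<\infty$, as is the case under Condition 2. Then Algorithm 1 is reversible with respect to*
$$\pi_\sigma(\theta)\propto\sum_{s\in\{\pm1\}^d}\exp\Big\{-\bar U\big(\theta+\tfrac\sigma2s\big)+\tfrac{\sigma^2}8s^\top Ks\Big\},\qquad\theta\in\Gamma .$$

*(ii) Suppose that $\int e^{-\bar U}<\infty$. Draw independently $m\in\mathbb R^d$ with density proportional to $e^{-\bar U}$, and $s$ from the Ising model with weights $\exp(\sigma^2s^\top Ks/8)$. Then $(m-\frac\sigma2s,\ m+\frac\sigma2s)$ is a stationary move of Algorithm 1. The law $\Pi_\sigma$ of $m-\frac\sigma2s$ is a mixture of the distributions $\pi_\sigma$ over translates of the lattice.*

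The Ising model does not involve the $V_j$. This is the source of the robustness proved below.

**Remark 1.** For quadratic $U$, reversibility is a known property of synchronous spin dynamics (Peretto, 1984) and of the unadjusted discrete Langevin sampler (Zhang et al., 2022). Theorem 1 allows arbitrary $V_j$ and separates the midpoint from the increment. Part (ii) parallels the exactness of the scheme of Leimkuhler and Matthews (2013) on Gaussian targets.

### 3.2 Bias at every step-size

**Theorem 2 (Wasserstein bias).** *Under Conditions 1 and 2, for every $\sigma>0$ and every $\theta^{(0)}$,*
$$W_2(\pi_\sigma,\pi)\le\sigma\sqrt d\,\Big(4+6\sqrt{\|K\|/\alpha}\Big).$$

Thus the root mean square error per coordinate is a multiple of $\sigma$ that depends neither on $d$ nor on the stiffness of the $V_j$.

**Remark 2.** The order $\sigma\sqrt{d\|K\|/\alpha}$ cannot be improved. Take $d=2$, $V_1(x)=nx^2/2$, $V_2(x)=\alpha x^2/2$ and $K=ww^\top$ with $w=(\sqrt{L-\alpha},\sqrt\alpha)$. Choose the lattice so that $\sigma/4$ is a possible value of the first midpoint coordinate. As $n\to\infty$, that coordinate sticks at $\sigma/4$, and the mean of the second is displaced by at least $\sigma(\sqrt{L/\alpha-1}/8-1)$. Independent copies supply the factor $\sqrt d$.

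A small error per coordinate can hide a large error in one direction. For Gaussian targets we can control all directions.

**Theorem 3 (Covariance bias).** *Assume Condition 1 with quadratic $V_j$ and $K\succeq0$. If $\sigma^2\|K\|<4$, then $\Pi_\sigma$ has the same mean as $\pi$, and*
$$0\preceq\operatorname{Cov}(\Pi_\sigma)-\operatorname{Cov}(\pi)\preceq\sigma^2(4I-\sigma^2K)^{-1}.$$

For a Gaussian with precision $H$, ULA is stable if and only if $\sigma^2\|H\|<4$, and its excess covariance is then exactly $\sigma^2(4I-\sigma^2H)^{-1}$. Theorem 3 has the same formula with the diagonal matrix $H-K$ deleted. Proposition 2 shows that the constant $4$ is sharp. The bound concerns the mixture $\Pi_\sigma$, and we do not claim it for each lattice separately.

### 3.3 A dimension-free spectral gap

**Theorem 4 (Spectral gap).** *There is a universal constant $c>0$ with the following property. Assume Conditions 1 and 2, $\sigma^2\alpha\le1/2$, and*
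$$\sigma^2\|K\|_\infty\le c,\qquad\qquad\sigma^2\|K\|\log\frac1{\sigma^2\alpha}\le c . \tag{2}$$
*Then $\gamma_\sigma\ge c\,\sigma^2\alpha$ for every $d$ and every $\theta^{(0)}$.*

The requirement $\sigma^2\alpha\le1/2$ can always be met by lowering $\alpha$. The order $\sigma^2\alpha$ is optimal: for $U(x)=\alpha x^2/2$, the function $\sinh(\sigma\alpha x/2)$ is an eigenfunction with eigenvalue $e^{-\sigma^2\alpha/2}$. Propositions 3 and 4 show that neither condition in (2) can be relaxed by more than a constant factor.

**Corollary 1.** *Assume Conditions 1 and 2. Let $\kappa=1+\|K\|_\infty/\alpha$ and $\varepsilon\in(0,1]$. For universal constants $c_1,C>0$, the choice $\sigma^2=c_1\varepsilon^2/(\alpha\kappa\log(e\kappa))$ gives*
$$W_2(\pi_\sigma,\pi)\le\varepsilon\sqrt{d/\alpha},\qquad\gamma_\sigma^{-1}\le C\kappa\log(e\kappa)/\varepsilon^2 .$$

ULA admits no such statement, since at any step-size it diverges for some $V_j$ satisfying Condition 2.

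### 3.4 Stochastic gradients

Suppose that each iteration provides only a fresh estimate $\hat u=u(\theta)+\eta$. Extreme SGBD sets $s_j=-\operatorname{sign}(\hat u_j)$.

For Gaussian noise we use a correction in the spirit of Seita et al. (2017), based on writing the logistic law as a normal scale mixture (Andrews and Mallows, 1974). Let $\eta\sim N(0,\Sigma_\theta)$, where $\Sigma_\theta\preceq\tau^2I$ is known. Draw independent copies $S_1,\dots,S_d$ of $\sum_{k\ge1}2E_k/k^2$, with $E_k$ independent standard exponentials. If $\min_jS_j\ge\sigma^2\tau^2$, draw $\xi\sim N(0,\sigma^{-2}\operatorname{diag}(S)-\Sigma_\theta)$, and otherwise let $\xi=0$. Set $s_j=-\operatorname{sign}(\hat u_j+\xi_j)$.

**Proposition 1.** *Use increments $\pm\sigma$.*

*(i) If the $\eta_j$ are independent centred logistic variables with scale $\tau$, then extreme SGBD is Algorithm 1 for the potential $U/(\sigma\tau)$.*

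*(ii) In the Gaussian case with $\sigma\tau\le1$, the corrected scheme can be coupled to agree with Algorithm 1 for $T$ iterations with probability at least $1-dT\exp\{-1/(\sigma\tau)^2\}$.*

Mauri and Zanella (2024, Remark 1) suggest that gradient noise acts by tempering the target. In case (i) this is exact, and Theorems 1–4 apply to the tempered target.

## 4 EXAMPLES

We describe three ways in which dependence defeats Algorithm 1. All targets are Gaussian and all gradients are exact.

### 4.1 One stiff direction

**Proposition 2.** *Let $V_j(x)=\alpha x^2/2$ and $K=\lambda\mathbf 1\mathbf 1^\top/d$, with $\sigma^2\lambda>4$. There is $c'>0$, depending only on $\sigma^2\lambda$, such that if $\sigma^2\alpha\le c'$, then for all large $d$ and every $\theta^{(0)}$,*
$$\operatorname{Var}_{\pi_\sigma}\big(\mathbf 1^\top\theta/\sqrt d\big)\ge c'\sigma^2d .$$

The true variance is less than $\sigma^2/4$. Beyond the threshold the Ising model is ordered and the coordinates oscillate together. The chain does not diverge, but it overstates one variance by a factor of order $d$.

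### 4.2 A hierarchical model

The next target describes effects that are tied to a weakly determined common mean.

**Proposition 3.** *There is a universal $a_0>0$ with the following property. Let $\sigma^2\alpha\le a_0$, $V_j(x)=\alpha x^2/2$, $\theta^{(0)}=\sigma\mathbf 1/2$, and*
$$K=\lambda\big(I-\mathbf 1\mathbf 1^\top/d\big),\qquad\sigma^2\lambda\log\frac1{\sigma^2\alpha}=2\pi^2 .$$
*Then $\gamma_\sigma\le e^{-c'd}$ for all large $d$, where $c'>0$ depends only on $\sigma^2\alpha$.*

For small $\sigma^2\alpha$ the first condition in (2) holds, and ULA is stable with gap $\sigma^2\alpha/2$ in every dimension. Algorithm 1 is exponentially slower. The lattice exerts a tiny periodic force on each coordinate, and these forces add up to trap the common mean. The mechanism resembles the pinning of dislocations in a crystal (Peierls, 1940).

### 4.3 A coordinate with many stiff neighbours

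**Proposition 4.** *Let $K\succeq0$, and let $j$ satisfy $\sigma^2(\alpha+K_{jj})\le1$. For every $\theta^{(0)}$ there are quadratic $V_1,\dots,V_d$ satisfying Condition 2 such that, with $C$ universal,*
$$\gamma_\sigma\le C\sigma^2(\alpha+K_{jj})\exp\Big\{-\frac{\sigma^2}2\sum_{i\ne j}|K_{ij}|\Big\}.$$

Stiff coordinates jump back and forth across their modes, and they force coordinate $j$ to follow them.

For instance, let $K=ww^\top$ with $w=(\sqrt\alpha,\epsilon,\dots,\epsilon)$ and $\sigma^2\sqrt\alpha\,\epsilon(d-1)=R$. As $d\to\infty$ we have $\|K\|\to\alpha$, so the second condition in (2) holds when $\sigma^2\alpha$ is small. However, $\sigma^2\|K\|_\infty\to R+\sigma^2\alpha$ and $\gamma_\sigma\le2C\sigma^2\alpha e^{-R/2}$. The norm $\|K\|_\infty$ in Theorem 4 therefore cannot be replaced by $\|K\|$.

## 5 CONCLUSION

On Gaussian-times-product targets, two-point Barker dynamics can be solved exactly. Under strong convexity, its bias and its spectral gap obey bounds that ignore the stiffness of individual coordinates. The admissible step-size is set by the dependence between coordinates, and we have determined it up to constants in the worst case.

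We have not treated non-quadratic interactions, increments of random length, or vanilla SGBD under general noise, because our reversibility argument does not apply to them. In particular, Proposition 3 relies on the lattice, and jitter may well remove that obstruction. Our convergence results concern the spectral gap. Bounds on the burn-in that are uniform in the $V_j$, and the sharp constant in the second condition of (2), are left open.

---

# Supplementary Materials

## A PROOFS AND ADDITIONAL LEMMAS

Except in Section A.5, we rescale $\theta$ so that $\sigma=1$. The convexity constant and the two norms of $K$ then become
$$a=\sigma^2\alpha,\qquad\ell=\sigma^2\|K\|,\qquad\Lambda=\sigma^2\|K\|_\infty .$$
We write $P$ for the transition kernel.

### A.1 Proof of Theorem 1

By definition,
$$P(x,x+s)=\frac{e^{-s^\top u(x)/2}}{\prod_j2\cosh(u_j(x)/2)} .$$
Let $Q(x,s)=\exp\{-\bar U(x+s/2)+s^\top Ks/8\}$, and let $\tilde V_j(z)$ be the average of $\bar V_j(z+\frac12)$ and $\bar V_j(z-\frac12)$. By (1),
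$$\bar V_j(x_j+s_j/2)=\tilde V_j(x_j)+s_jv_j(x_j)/2 .$$
Expanding the quadratic form gives
$$Q(x,s)=\exp\Big\{-\sum_j\tilde V_j(x_j)-\tfrac12x^\top Kx\Big\}\,e^{-s^\top u(x)/2}.$$
Hence $P(x,x+s)=Q(x,s)/\sum_{s'}Q(x,s')$. The identity $Q(x,s)=Q(x+s,-s)$ is then detailed balance, which proves (i). Under Condition 2, the second differences of $\bar V_j$ are at least $a$, so the weights are summable.

In (ii), the pair $(x,s)$ with $x=m-s/2$ has density proportional to $Q$. So $x+s$ is a move from $x$. It has the same law as $x$, because $s$ is symmetric and independent of $m$. Conditioning the density $\sum_sQ(x,s)$ on a translate of the lattice gives $\pi_\sigma$. ∎

**The midpoint representation.** Each $m\in M$ is the midpoint of exactly one pair of neighbours, $x=m-r\in\Gamma_0$ and $y=m+r\in\Gamma_1$. Here $r_j=\pm\frac12$ depends only on $m_j$, and it changes sign when $m_j$ increases by one. The midpoint of a stationary move has law
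$$\nu(m)\propto\exp\Big\{-\sum_j\bar V_j(m_j)-\tfrac12m^\top Km+\tfrac12r^\top Kr\Big\}. \tag{3}$$
The distribution $\pi_\sigma$ is the average of the laws of $x$ and $y$.

Let $\rho$ be the maximal correlation of $x$ and $y$ under $\nu$. Since the chain is bipartite, $\gamma_\sigma=1-\rho$. On mean-zero functions of $m$, the sum of the two projections $\mathbb E[\,\cdot\mid x]$ and $\mathbb E[\,\cdot\mid y]$ has norm $1+\rho$. Therefore
$$\gamma_\sigma=\inf_{f\in L^2(\nu)}\frac{\mathbb E\operatorname{Var}(f\mid x)+\mathbb E\operatorname{Var}(f\mid y)}{\operatorname{Var}_\nu(f)} . \tag{4}$$

### A.2 Proof of Theorem 2

We use a special case of the discrete Prékopa–Leindler inequality for monotone, translation-equivariant operations.

**Lemma 1 (Halikias et al., 2021).** *Let $\psi:\mathbb Z\to\mathbb Z$ satisfy $\psi(n+1)-\psi(n)\in\{0,1\}$, and apply it coordinatewise. Suppose that $f_1,\dots,f_4:\mathbb Z^d\to[0,\infty)$ satisfy*
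$$f_1(k)f_2(l)\le f_3\big(k+\psi(l-k)\big)\,f_4\big(l-\psi(l-k)\big)\qquad\text{for all }k,l.$$
*Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.*

Given $r$, the law (3) is proportional to $e^{-\bar U}$ on a coset $b+2\mathbb Z^d$. The target $\pi$ is a mixture of laws proportional to $e^{-U}$ on cosets $b'+2\mathbb Z^d$, and we may take $|b'_j-b_j|\le1$ for all $j$. By convexity of $W_2^2$, it suffices to compare one law of each kind.

Write $m=b+2k$, $\theta=b'+2l$ and $\Delta=\theta-m$. Let $\psi(n)$ be $n/2$ rounded towards zero, and put $t=2\psi(l-k)$. Then $\Delta=2t+e$ with $|e_j|\le3$. We claim that
$$\bar U(m)+U(\theta)-\bar U(m+t)-U(\theta-t)\ \ge\ \tfrac a4|t|^2-\tfrac94\ell d . \tag{5}$$

If $t_j>0$, then $t_j\ge2$ and $\Delta_j\ge2t_j-1$. Hence $\Delta_j-t_j-\frac12\ge t_j/4$. By (1) and convexity, the separable terms of coordinate $j$ contribute at least
$$\sum_{i=0}^{t_j-1}\big\{v_j(\theta_j-t_j+i)-v_j(m_j+i+\tfrac12)\big\}\ge a\,t_j\big(\Delta_j-t_j-\tfrac12\big)\ge\tfrac a4t_j^2 .$$
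The case $t_j<0$ is symmetric, and $t_j=0$ contributes nothing. The quadratic form contributes
$$t^\top K(\Delta-t)=t^\top K(t+e)\ge-\tfrac14e^\top Ke\ge-\tfrac94\ell d .$$
This proves (5).

Let $\phi(m)$ and $\chi(\theta)$ be bounded functions whose sum is at most the right side of (5). Apply Lemma 1 to $e^{\phi-\bar U}$, $e^{\chi-U}$, $e^{-\bar U}$ and $e^{-U}$. It gives $\mathbb Ee^\phi\,\mathbb Ee^\chi\le1$, so $\mathbb E\phi+\mathbb E\chi\le0$ by Jensen's inequality. Kantorovich duality now provides a coupling with $\mathbb E|t|^2\le9\ell d/a$. Thus
$$W_2(\nu,\pi)\le6\sqrt{\ell d/a}+3\sqrt d .$$
Both $x$ and $y$ are at distance $\sqrt d/2$ from $m$, and the theorem follows. ∎

### A.3 Proof of Theorem 3

The next lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau (2019). See Eldan et al. (2022) and Chen and Eldan (2022) for related bounds on Ising models.

**Lemma 2.** *Let $\mu$ be a law on $\mathbb R^n$ with all exponential moments and not supported on a hyperplane. Suppose that every normalized tilt $e^{h^\top\zeta}\mu(d\zeta)$ has covariance at most $\Sigma$. If $0\preceq J\prec\Sigma^{-1}$, then the law proportional to $e^{\zeta^\top J\zeta/2}\mu(d\zeta)$ has covariance at most $(\Sigma^{-1}-J)^{-1}$.*

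*Proof.* Draw $\zeta$ from the latter law and put $\phi=J^{1/2}\zeta+N(0,I)$. Given $\phi$, the variable $\zeta$ follows a tilt of $\mu$, with covariance $\Sigma_\phi\preceq\Sigma$. The negative log-density of $\phi$ has Hessian
$$G_\phi=I-J^{1/2}\Sigma_\phi J^{1/2}\succeq I-J^{1/2}\Sigma J^{1/2}\succ0 .$$
The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}F(\phi)\le\mathbb E[\nabla F^\top G_\phi^{-1}\nabla F]$. Apply it to linear functionals of $\mathbb E[\zeta\mid\phi]$, whose Jacobian is $\Sigma_\phi J^{1/2}$. By the law of total covariance and the Woodbury identity,
$$\operatorname{Cov}(\zeta)\preceq\mathbb E\big[\Sigma_\phi+\Sigma_\phi J^{1/2}G_\phi^{-1}J^{1/2}\Sigma_\phi\big]=\mathbb E\big[(\Sigma_\phi^{-1}-J)^{-1}\big]\preceq(\Sigma^{-1}-J)^{-1}.\qquad∎$$

In Theorem 1(ii) we now have $m\sim\pi$ and $\mathbb Es=0$. So the means agree, and the excess covariance is $\operatorname{Cov}(s)/4$. Lemma 2, with $\mu$ uniform on $\{\pm1\}^d$, $\Sigma=I$ and $J=K/4$, bounds it by $(4I-K)^{-1}$. ∎

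### A.4 Proof of Theorem 4

Lemma 3 treats the case in which convexity dominates the interaction. Lemmas 4 and 5 give a sharp covariance bound for $\nu$. Stochastic localization then reduces the general case to Lemma 3.

**Lemma 3.** *Assume Conditions 1 and 2 with convexity constant $A\in(0,1]$, and let $\Lambda\le A/10$. Then $\gamma_\sigma\ge A/4$.*

*Proof.* We use path coupling (Bubley and Dyer, 1997) with a weighted metric, as is customary for birth–death chains (Chafaï and Joulin, 2013). Within $\Gamma_0$ and within $\Gamma_1$, join $x$ to $x'=x+2e_j$ by an edge of length
$$w=\cosh\big(u_j(x+e_j)/2\big)\ge1,$$
where $e_j$ is the $j$th basis vector. Move $x$ to $y$ and $x'$ to $y'$ using the same uniform variables. Join $y$ to $y'$ by changing one coordinate at a time.

*Coordinate $j$.* Since $u_j(x')\ge u_j(x)$, the two copies meet in this coordinate unless both move down or both move up. These events have probabilities
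$$\frac{e^{u_j(x)/2}}{2\cosh(u_j(x)/2)}\qquad\text{and}\qquad\frac{e^{-u_j(x')/2}}{2\cosh(u_j(x')/2)} .$$
The centre of the resulting edge has $j$th coordinate $x_j$ or $x_j'$, respectively, and its other coordinates are within $1$ of those of $x$. So its length is at most $e^{\Lambda/2}\cosh(u_j(x)/2)$ or $e^{\Lambda/2}\cosh(u_j(x')/2)$. Strong convexity gives
$$u_j(x)+A\le u_j(x+e_j)\le u_j(x')-A .$$
The expected length of this edge is therefore at most
$$\tfrac12e^{\Lambda/2}\big(e^{u_j(x)/2}+e^{-u_j(x')/2}\big)\le e^{(\Lambda-A)/2}\,w .$$

*A coordinate $i\ne j$.* Here $u_i(x')-u_i(x)=2K_{ij}$. The derivative of $(1+e^u)^{-1}$ is at most $1/(4\cosh(u/2))$ in absolute value. So the copies disagree with probability at most $|K_{ij}|e^\Lambda/(2\cosh(u_i(x)/2))$. The centre of the resulting edge has $i$th coordinate $x_i$, and its other coordinates are within $3$ of those of $x$. Its length is at most $e^{3\Lambda/2}\cosh(u_i(x)/2)$.

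Summing over coordinates, the path has expected length at most
$$\big(e^{(\Lambda-A)/2}+\tfrac12\Lambda e^{5\Lambda/2}\big)w\le(1-A/4)\,w .$$
Thus $P$ multiplies Lipschitz constants by at most $1-A/4$.

Let $f$ be a finitely supported function on $\Gamma_0$ with mean zero, and fix $x_0\in\Gamma_0$. Such an $f$ is Lipschitz, so
$$\langle f,P^{2n}f\rangle=\langle f,P^{2n}f-P^{2n}f(x_0)\rangle\le C_f(1-A/4)^{2n}.$$
These functions are dense among mean-zero functions on $\Gamma_0$. The spectral theorem gives $\rho\le1-A/4$. ∎

**Lemma 4.** *There is a universal $B_0\in(0,1/2)$ with the following property. Let $0<B\le B_0$ and $\epsilon=e^{-1/(3B)}$. On a translate of $\mathbb Z$, let $F$ be convex and let $r(m)=\pm\frac12$ alternate in sign. For any $b\in\mathbb R$, under the law*
$$p(m)\propto\exp\{-F(m)-Bm^2/2+b\,r(m)\},$$
*the covariance matrix of $(m,r)$ is at most $\operatorname{diag}\big((B-\epsilon)^{-1},B^{-1}\big)$.*

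*Proof.* Consider the laws $q(m)\propto\exp\{-B(m-z)^2/2+b\,r(m)\}$ for $z\in\mathbb R$. We have $e^{br}\propto1+2r\tanh(b/2)$, and $2r(m)=\cos(\pi(m-m_0))$ for a lattice point $m_0$. By Poisson summation, the moments of $m-z$ and of $(m-z)r$ that we need equal their Gaussian values up to errors $B^{-O(1)}e^{-\pi^2/(2B)}$. So, for small $B$ and uniformly in $z$ and $b$,
$$|\mathbb E_qm-z|\le e^{-1/B},\qquad|\operatorname{Var}_qm-B^{-1}|\le e^{-1/B},\qquad|\operatorname{Cov}_q(m,r)|\le e^{-1/B}, \tag{6}$$
and $q(m)\le\sqrt B\,e^{-B(m-z)^2/2}$. Choose $z$ so that $p$ and $q$ have the same mean $\mu$.

Since $\log(p/q)$ is concave, the set $\{p>q\}$ is an interval. With equal means, this implies that $p$ is smaller than $q$ in convex order (Whitt, 1985). Hence, at lattice points $k$,
$$G(k)=\mathbb E_q(m-k)_+-\mathbb E_p(m-k)_+=\mathbb E_q(k-m)_+-\mathbb E_p(k-m)_+$$
satisfies
$$0\le G(k)\le\mathbb E_q\big(|m-\mu|-|k-\mu|\big)_+ .$$
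The second difference of $G$ is $q-p$. Summing by parts twice gives, for $f$ of polynomial growth,
$$\mathbb E_qf-\mathbb E_pf=\sum_kG(k)\{f(k+1)-2f(k)+f(k-1)\}.$$

Taking $f(m)=m^2$ shows that
$$D:=\operatorname{Var}_qm-\operatorname{Var}_pm=2\sum_kG(k)\ge0 .$$
Next take $f(m)=(m-\mu)r(m)$, whose second difference at $k$ has absolute value $2|k-\mu|$. The terms with $|k-\mu|\le1/B$ contribute at most $D/B$. By the Gaussian tail of $q$, the others contribute at most $B^{-O(1)}e^{-1/(2B)}$. Together with (6), this gives
$$|\operatorname{Cov}_p(m,r)|\le D/B+\epsilon . \tag{7}$$

We also need a crude bound. The sequence $e^{-F(m)-Bm^2/2}$ is log-concave. By likelihood ratio ordering, its normalized restriction to either parity class is stochastically smaller than its restriction to the other class shifted by $+1$. So the two conditional means of $m$ given $r$ differ by at most $1$, and $|\operatorname{Cov}_p(m,r)|\le\frac14$. Multiplying this bound by (7) yields
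$$\operatorname{Cov}_p(m,r)^2\le\tfrac14(D/B+\epsilon).$$

Finally, for small $B$,
$$(B-\epsilon)^{-1}-\operatorname{Var}_pm\ge D+\epsilon/B^2-e^{-1/B}\ge D+\epsilon,\qquad B^{-1}-\operatorname{Var}_pr\ge\frac1{2B}.$$
The product of these two lower bounds exceeds $\operatorname{Cov}_p(m,r)^2$, which proves the matrix inequality. ∎

**Lemma 5.** *Assume Conditions 1 and 2 with convexity constant $\beta$. If $\beta+\ell\le B_0$ and $(\beta+\ell)\log(1/\beta)\le1/6$, then $\operatorname{Cov}_\nu(m)\preceq(\beta^{-1}+2)I$.*

*Proof.* Put $B=\beta+\ell$, so that $\epsilon=e^{-1/(3B)}\le\beta^2$. Let $\mu$ be the law of $\zeta=(m,r)$ under the product weights $\prod_j\exp\{-\bar V_j(m_j)-\ell m_j^2/2\}$. By (3),
$$\nu\propto e^{\zeta^\top J\zeta/2}\mu,\qquad J=(\ell I-K)\oplus K\succeq0 .$$
The function $\bar V_j(m)-\beta m^2/2$ is convex on the lattice, and it remains so after adding a linear term. By Lemma 4, every tilt of $\mu$ has covariance at most $\Sigma=(B-\epsilon)^{-1}I\oplus B^{-1}I$. Moreover,
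$$\Sigma^{-1}-J=\big((\beta-\epsilon)I+K\big)\oplus(BI-K)\succ0 .$$
Lemma 2 gives $\operatorname{Cov}_\nu(m)\preceq(\beta-\beta^2)^{-1}I\preceq(\beta^{-1}+2)I$. ∎

*Proof of Theorem 4.* Fix a universal $A\le\min(B_0/3,1/8)$ with $2A\log(1/(2A))\le1/12$, and let $c=A/10$. If $a\ge A$, Lemma 3 gives $\gamma_\sigma\ge A/4\ge ca$. Assume from now on that $a<A$.

We follow the localization argument of Chen and Eldan (2022). Draw $m\sim\nu$ and put $Z_t=tm+W_t$, where $W$ is an independent Brownian motion. Given the path of $Z$ up to time $t$, the law of $m$ is
$$\nu_t(m)\propto\nu(m)\exp\{Z_t^\top m-t|m|^2/2\}.$$
Rule (1) is exact for quadratics. So $\nu_t$ is again of the form (3), with the same $K$ and with the $(a+t)$-strongly convex potentials $V_j(x)+tx^2/2-Z_{t,j}x$.

For $t\le A$, the constant $\beta=a+t$ satisfies $\beta+\ell\le3A\le B_0$ and
$$(\beta+\ell)\log(1/\beta)\le\tfrac1{12}+\ell\log(1/a)\le\tfrac16 .$$
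Thus Lemma 5 applies to every $\nu_t$.

Let $f$ be bounded. The martingale $\mathbb E_{\nu_t}f$ has quadratic variation $\int_0^t|\operatorname{Cov}_{\nu_s}(f,m)|^2ds$. By the Cauchy–Schwarz inequality,
$$\frac d{dt}\mathbb E\operatorname{Var}_{\nu_t}f=-\mathbb E|\operatorname{Cov}_{\nu_t}(f,m)|^2\ge-\Big(\frac1{a+t}+2\Big)\mathbb E\operatorname{Var}_{\nu_t}f .$$
Integrating over $[0,A]$ gives
$$\mathbb E\operatorname{Var}_{\nu_A}f\ge\frac a{2A}\,e^{-2A}\operatorname{Var}_\nu f .$$

Further conditioning can only reduce an expected conditional variance. Applying Lemma 3 and (4) to $\nu_A$, we obtain
$$\begin{aligned}\mathbb E\operatorname{Var}(f\mid x)+\mathbb E\operatorname{Var}(f\mid y)&\ge\mathbb E\operatorname{Var}(f\mid x,Z_A)+\mathbb E\operatorname{Var}(f\mid y,Z_A)\\&\ge\frac A4\,\mathbb E\operatorname{Var}_{\nu_A}f\ \ge\ \frac a{11}\operatorname{Var}_\nu f .\end{aligned}$$
Bounded functions are dense in $L^2(\nu)$, so (4) gives $\gamma_\sigma\ge a/11\ge ca$. ∎

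### A.5 Proofs of Corollary 1 and Proposition 1

For the corollary, put $\delta=c_1\varepsilon^2$. Then
$$\sigma^2\|K\|\le\sigma^2\|K\|_\infty\le\frac{\delta}{\log(e\kappa)},\qquad\log\frac1{\sigma^2\alpha}\le\log\frac1\delta+2\log(e\kappa).$$
So (2) holds when $c_1$ is small, and Theorem 4 gives the gap. Theorem 2 bounds the bias by $10\sigma\sqrt{\kappa d}\le10\sqrt{c_1}\,\varepsilon\sqrt{d/\alpha}$. ∎

In Proposition 1(i), the signs are independent and
$$\Pr(s_j=1)=\Pr(\eta_j<-u_j)=(1+e^{u_j/\tau})^{-1}.$$
This is the rule of Algorithm 1 for $U/(\sigma\tau)$.

For (ii), note that
$$\mathbb Ee^{-t^2S_j/2}=\prod_{k\ge1}(1+t^2/k^2)^{-1}=\frac{\pi t}{\sinh\pi t}.$$
So a $N(0,S_j)$ variable is standard logistic, and noise $N(0,\sigma^{-2}\operatorname{diag}(S))$ produces Algorithm 1. Given $S$, this is the law of $\eta+\xi$ unless some $S_j<\sigma^2\tau^2$. Put $z=\pi^2/(\sigma\tau)^2\ge\pi^2$. Chernoff's bound with $t=z/\pi$ gives
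$$\Pr(S_j<\sigma^2\tau^2)\le\frac{ze^{z/2}}{\sinh z}\le e^{-z/\pi^2}.$$
A union bound over coordinates and iterations finishes the proof. ∎

### A.6 Proof of Proposition 2

Let $H=aI+K$, and let $Z(b)$ be the sum of $e^{-U}$ over $b+2\mathbb Z^d$. Jensen's inequality on the cubes of side $2$ centred at the points of this coset gives
$$\int e^{-U}\ge2^dZ(b)\,e^{-\operatorname{tr}H/6}.$$
For a reverse bound, round each coordinate of $\theta$ to the coset, independently and without bias. This raises $U$ by at most $\operatorname{tr}H/2$ on average. The probability of rounding to a given point integrates over $\theta$ to $2^d$. Jensen's inequality therefore gives
$$2^dZ(b)\ge e^{-\operatorname{tr}H/2}\int e^{-U}.$$
Hence any two values of $Z$ differ by a factor of at most $e^{\operatorname{tr}H}=e^{ad+\lambda}$.

By (3), the law of $s=2r$ has density at most $e^{ad+\lambda}$ with respect to the Curie–Weiss model with inverse temperature $\lambda/4>1$. Let $\bar s=\mathbf 1^\top s/d$. In that model there is $c_2>0$ such that $\Pr(|\bar s|\le c_2)\le e^{-c_2d}$ for large $d$ (Ellis, 1985). If $a\le c_2/2$, it follows that $\nu(|\bar s|>c_2)\to1$, uniformly over lattices.

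The function $\mathbf 1^\top\theta/\sqrt d$ changes by $\pm\sqrt d\,\bar s$ in a stationary move. Its variance is at least a quarter of its mean squared change, that is, at least $d\,\mathbb E\bar s^2/4$. ∎

### A.7 Proof of Proposition 3

Here $M=\mathbb Z^d$ and $r_j=-(-1)^{m_j}/2$. With $\bar m$ and $\bar r$ denoting averages over coordinates, (3) reads
$$\nu(m)\propto\exp\Big\{-\frac a2|m|^2-\frac\lambda2\sum_j(m_j-\bar m)^2-\frac{\lambda d}2\bar r^2\Big\}.$$
This law is symmetric under $m\mapsto-m$. We first show that $\bar m$ avoids a neighbourhood of zero.

Take $a_0$ small enough that $a\le\lambda\le1$. Put
$$B=a+\lambda,\qquad q=e^{-\pi^2/(2B)},\qquad z=\frac\lambda B\Big(\bar m+N\big(0,\tfrac1{\lambda d}\big)\Big).$$
Completing the square shows that $z$ has density proportional to
$$e^{-daBz^2/(2\lambda)}\;\vartheta(z)^d\;\mathbb E_z\big[e^{-\lambda d\bar r^2/2}\big],\qquad\vartheta(z)=\sum_{k\in\mathbb Z}e^{-B(k-z)^2/2}.$$
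Under $\mathbb E_z$, the $m_j$ are independent with weights $e^{-B(k-z)^2/2}$. Poisson summation gives
$$\vartheta(z)=\sqrt{2\pi/B}\,\big(1+O(q^4)\big),\qquad|\mathbb E_zr_j|=q|\cos\pi z|+O(q^5).$$
Also, $\mathbb E_zr_j$ is smooth in $z$ and vanishes at $z=\frac12$ by symmetry.

If $|z|\le\frac15$, then $|\mathbb E_zr_j|\ge q/2$. Hoeffding's inequality gives
$$\mathbb E_ze^{-\lambda d\bar r^2/2}\le e^{-\lambda dq^2/32}+2e^{-dq^2/8}\le3e^{-\lambda dq^2/32}.$$
If $|z-\frac12|\le1/d$, then $\mathbb E_z\bar r^2=O(1/d)$. By Jensen's inequality the same expectation is then bounded below by a constant, and the first factor of the density is at least $e^{-da}$. Comparing the two intervals,
$$\Pr\big(|z|\le\tfrac15\big)\le C\,d\exp\big\{-d\big(\lambda q^2/32-Cq^4-a\big)\big\}.$$
The choice $\lambda=2\pi^2/\log(1/a)$ gives $a^{1/2}\le q^2\le a^{1/4}$. So the rate in the exponent is positive when $a_0$ is small.

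For large $d$, if $|\bar m|\le\frac1{10}$ then $|z|\le\frac15$ with conditional probability at least $\frac12$. Hence $\nu(|\bar m|\le\frac1{10})$ is exponentially small in $d$.

Now use $f=\operatorname{sign}(\bar m)$ in (4). Its variance tends to one. Let $m$ and $m'$ be conditionally independent given $x$. Given $x$, the differences $m_j-m'_j$ are independent, centred and bounded by one. By Hoeffding's inequality,
$$\mathbb E\operatorname{Var}(f\mid x)=\tfrac12\mathbb E\big(f(m)-f(m')\big)^2\le2\,\nu\big(|\bar m|\le\tfrac1{10}\big)+4e^{-d/200}.$$
The same bound holds given $y$. ∎

### A.8 Proof of Proposition 4

For each $i\ne j$, choose a midpoint value $z_i$ at which $r_iK_{ij}=|K_{ij}|/2$, and set $V_i(x)=n(x-z_i)^2/2$. Set $V_j(x)=ax^2/2$.

As $n\to\infty$, dominated convergence in (3) shows that $m_i=z_i$ for all $i\neq j$ with probability tending to one. It also shows that the law of $m_j$ converges, together with its moments, to
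$$p(m)\propto\exp\{-B(m-z)^2/2+b\,r(m)\},\qquad B=a+K_{jj}\le1,\qquad b=\tfrac12\sum_{i\ne j}|K_{ij}|,$$
for some $z\in\mathbb R$.

Because $B\le1$, the sums of $e^{-B(m-z)^2/2}$ over the two parity classes are comparable up to a universal constant. For the same reason, the variance of $m$ within each class is at least $1/(CB)$. Hence
$$p\big(r=-\tfrac12\big)\le Ce^{-b},\qquad\operatorname{Var}_pm\ge\frac1{CB}.$$

Use $f=m_j$ in (4). Given $x$, or given $y$, the variable $m_j$ takes two adjacent values, one of which has $r_j=-\frac12$. So the numerator in (4) is at most $2\nu(r_j=-\frac12)$. For large $n$ this gives $\gamma_\sigma\le C'Be^{-b}$, with $C'$ universal. ∎
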